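# The Price of Descent in Blind Resource Allocation with Smooth, Strongly Convex Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner repeatedly splits a budget between $d+1$ resources and observes only a noisy total cost. Achddou, Cappé and Garivier showed that direct search has regret $\tilde O(T^{2/3})$ on this task, and recommended it because it is an approximate descent method. We determine how small the regret can be when descent is required of every allocation played. The costs are smooth and strongly convex with a bounded condition number, the optimum is interior with a known margin, and the horizon exceeds a polynomial threshold.

If, with high probability, the mean cost must never increase, the minimax regret is $\tilde\Theta(d^{5/4}\sqrt T)$, against $\tilde\Theta(d\sqrt T)$ for unrestricted algorithms. If a bound proportional to $\sqrt t$ must hold at all times $t\in[T/d,T]$, the best coefficient is $\tilde\Theta(d^{3/2})$. We also determine both rates when the optimality gap may grow by a factor $1+\gamma$. A tolerance $\gamma\le 1/d$ does not improve them, and at $\gamma=1/\sqrt d$ descent costs at most logarithmic factors. The lower bounds come from the small metric entropy of monotone sequences. A single algorithm attains both rates by overfunding one resource and using the excess to pay for exploration.

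## 1 Introduction

### 1.1 Motivation: Allocations That Keep Improving

An advertiser who divides a daily budget between the parts of a campaign may see nothing but the total return. Achddou, Cappé and Garivier (2024) call this problem blind resource allocation. For smooth, strongly convex costs with an interior optimum, they bound the regret of two direct search methods by $O((T\log T)^{2/3})$. They also point to an advantage over bandit methods: with high probability each accepted move is an improvement, which is easy to justify to a client. They give no lower bound, and ask whether other sampling schemes could reach $\sqrt T$.

How far can the regret be reduced while keeping descent? A guarantee on accepted iterates alone restricts nothing, since any algorithm can declare its first allocation to be its permanent iterate. The client also pays for the trial points. We therefore impose descent, exact or approximate, on all the allocations that are played.

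### 1.2 Model

Let $d\ge2$. Write $\mathcal H=\{x\in\mathbb R^{d+1}:\sum_{i=0}^d x^{(i)}=1\}$, and let $\mathcal D\subset\mathcal H$ be the simplex, with center $\bar x$. At round $t\le T$, a possibly randomized learner plays $x_t\in\mathcal D$ and observes $Y_t=f(x_t)+\varepsilon_t$. The noise variables are independent, centered and $\sigma$-subgaussian, with $\sigma>0$. The learner chooses $x_1$ freely.

**Assumption 1.** The function $f$ is $a$-strongly convex and $\beta$-smooth on $\mathcal H$, and every coordinate of its minimizer $x_\star$ is at least $\rho$.

**Assumption 2** (resource allocation). We have $f(x)=\sum_{i=0}^d w_i(x^{(i)})$, where each $w_i$ is $a$-strongly convex and $\beta$-smooth.

Costs $w_i$ given on $[0,1]$ are extended quadratically to $\mathbb R$. The learner knows $a,\beta,\rho,\sigma$ and $T$. We take $Q=\beta/a\ge2$ and $0<\rho\le1/(2d+2)$. The gap and the regret are
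$$\Delta(x)=f(x)-f(x_\star),\qquad R_t=\sum_{t'\le t}\Delta(x_{t'}).$$

**Definition.** A nonnegative sequence $(\mu_t)$ is *$\gamma$-descending* if $\mu_t\le(1+\gamma)\mu_{t'}$ whenever $t'\le t$. An algorithm is a *$\gamma$-descent algorithm* for a class of functions if, for every $f$ in the class, $(\Delta(x_t))_{t\le T}$ is $\gamma$-descending with probability at least $9/10$.

The case $\gamma=0$ is exact descent. For a method with iterates and trial points, $\gamma$ reflects how far the trials stray. Suppose the iterates $x$ have nonincreasing cost and their trial points $y$ satisfy $|f(y)-f(x)|\le\gamma\Delta(x)/3$, with $\gamma\le1$. Then the run is $\gamma$-descending, however the samples are allocated.

Throughout, $0\le\gamma\le d^{-1/2}$, and the rates are expressed through
$$M=\min\Big\{\sqrt d,\ \frac1{\gamma\sqrt d}\Big\}\in[1,\sqrt d].$$

### 1.3 Related Works

Without a descent requirement, the regret for smooth, strongly convex costs with an interior optimum is of order $d\sqrt T$ up to logarithms. The lower bound is due to Shamir (2013); see Ito (2020) for an upper bound. For general convex costs, Rajaraman and Han (2026) prove a lower bound of order $d^{4/3}\sqrt T$ up to logarithms, and $\tilde O(d^{3/2}\sqrt T)$ is attainable even against an adversary (Bakhtiari et al., 2026). Our hard instances have condition number at most 2, and their extra difficulty comes from the descent requirement.

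The closest work constrains the *actions* to be monotone. For unimodal Lipschitz functions of one variable, this raises the regret from $T^{2/3}$ to $T^{3/4}$ (Chen, 2021; Jia et al., 2021). Salem, Gupta and Kamble (2021) obtain $\tilde O(\sqrt T)$ with coordinatewise monotone actions. Their costs are separable, smooth and convex, satisfy a Polyak–Łojasiewicz inequality, and are observed coordinate by coordinate. In one dimension, a monotone approach that does not overshoot is a descent, and our slope test follows their idea of measuring a derivative while only moving forward. Under a fixed budget, however, coordinatewise monotone allocations cannot move at all.

Conservative bandits (Wu et al., 2016) compare cumulative performance with a fixed baseline. Here the baseline is the best allocation played so far, so it tightens as the learner improves. We know of no earlier lower bound showing that descent of the *costs* changes the dependence on the dimension.

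Several of our tools are borrowed. Bounding mutual information by a covering number is the method of Yang and Barron (1999). The exponent $1/3$ that it yields is familiar from isotonic regression, including its online version (Kotłowski et al., 2016). Our separable instances are a variant of those of Shamir (2013), and we use the spherical gradient estimator of Flaxman et al. (2005).

### 1.4 Contribution

Under Assumptions 1 and 2, we determine the optimal regret of $\gamma$-descent algorithms. The entries below are to be multiplied by $\sigma$. They are tight up to logarithmic factors and constants depending on $Q$, once $T$ exceeds a polynomial in $d$, $1/\rho$ and $\sigma/\beta+\beta/\sigma$.

| Tolerance | $0\le\gamma\le 1/d$ | $1/d\le\gamma\le1/\sqrt d$ | $\gamma=1/\sqrt d$ |
|---|---|---|---|
| Regret at the horizon $T$ | $d^{5/4}\sqrt T$ | $d^{3/4}\sqrt{T/\gamma}$ | $d\sqrt T$ |
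| Best multiple of $\sqrt t$ valid for all $t\in[T/d,T]$ | $d^{3/2}\sqrt t$ | $\sqrt{dt}/\gamma$ | $d\sqrt t$ |

In this setting, the rate $T^{2/3}$ can thus be lowered to $\sqrt T$ while approximate descent is strengthened to exact descent. A dependence on $d$ that is linear is then impossible. Separability also matters: without Assumption 2, exact descent costs $\Omega(\sigma d^{3/2}\sqrt T)$ even at a single known horizon.

Section 2 describes the algorithm. Section 3 states the lower and upper bounds with the main steps of their proofs. The complete proofs are in the appendices.

## 2 Algorithm

### 2.1 Description of the Algorithm

The algorithm, called Reserve Descent, keeps resource $0$ overfunded. Spreading its excess over the other resources is then known to lower the cost. This move has unit direction $u$, and the remaining moves form its orthogonal complement $V$:
$$u=\sqrt{\tfrac d{d+1}}\Big(\frac1d\sum_{i=1}^de_i-e_0\Big),\qquad V=\Big\{v:\ v^{(0)}=0,\ \sum_iv^{(i)}=0\Big\}.$$
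Let $G(x)=-\langle\nabla f(x),u\rangle$ be the *slope*. Let $W(x)$ be the *lateral gradient*, that is, the projection of $\nabla f(x)$ on $V$.

The algorithm has a parameter $\chi\in[M^{-1/2},1]$, equal to $M^{-1/2}$ unless stated otherwise. With $K$ a large constant depending only on $Q$, set
$$\nu=\frac1{11Q},\quad L=\lceil K\log(dT)\rceil,\quad m=dL^2,\quad g_0=\frac{a\rho}8,\quad g_\star^2=\frac{\beta\sigma dML^{7/2}}{\chi\sqrt T}.$$
Its state is an allocation $x$ and a scale $g\in(0,g_0]$. We call the pair *admissible* if
$$G(x)\ge2g,\qquad\|W(x)\|\le\nu\chi g,\qquad\Delta(x)\le8g^2/a.\tag{1}$$
Below, $\hat f(y)$ is the mean of a batch of observations at $y$.

**Start-up.** Set $\zeta=\nu g_0/(8d)$, $\alpha=\zeta/\beta$ and $\alpha'=\alpha^2/(4d)$. Use batches of size $N_1=\lceil L\sigma^2/(\alpha'\zeta)^2\rceil$. Starting from the vertex $e_0$, repeat the following *sweep*.

1. Sample the current allocation. For $i=1,\dots,d$, transfer $\alpha'$ from resource $0$ to resource $i$ and sample again. Let $\hat G_i$ be the observed decrease divided by $\alpha'$.
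2. If $\max_i\hat G_i\le3g_0$, end the start-up with the current allocation and $g=g_0$. Otherwise transfer $\alpha$ from resource $0$ to a resource maximizing $\hat G_i$.

**Iterations.** Given $(x,g)$, set
$$\ell=\frac{\nu^2g}\beta,\qquad h=\frac g{\beta\chi ML^3},\qquad\tau=\frac{2g}{\beta dL^{5/2}},\qquad\omega=\chi gh\sqrt{\frac Ld}=\frac{g^2}{\beta M\sqrt d\,L^{5/2}}.$$

1. *Slope test.* Play $x$ and then $x+\ell u$, each $N_0=\lceil L\sigma^2/(g\ell)^2\rceil$ times. Set $\hat G=(\hat f(x)-\hat f(x+\ell u))/\ell$.
2. *Probes.* If $g\le g_\star$, set $\hat W=0$. Otherwise draw $z_1,\dots,z_m$ independently and uniformly on the unit sphere of $V$, and put
$$b_k=x+(2\ell+k\tau)u,\qquad y_{2j-1}=b_{2j-1}+hz_j,\qquad y_{2j}=b_{2j}-hz_j.$$
Play $y_1,\dots,y_{2m}$ in order, each $N=\lceil\sigma^2/\omega^2\rceil$ times, and set
$$\hat W=\frac{d-1}{2mh}\sum_{j=1}^m\big(\hat f(y_{2j-1})-\hat f(y_{2j})\big)z_j.$$
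3. *Update.* Replace $x$ by $x+4\ell u-\hat W/\beta$. If $\hat G<3g$, replace $g$ by $(1-\nu)g$.

We call an iteration *exploring* if $g>g_\star$ and *releasing* otherwise. If an infeasible point is ever requested, the algorithm repeats its last allocation until round $T$. As in direct search, the scale shrinks when a test of sufficient decrease fails. Unlike direct search, the algorithm pools its trial points into a gradient estimate.

### 2.2 Illustration

The following heuristic, which is not used in the proofs, explains the exponent $5/4$. Take $f(x)=\|x-x_\star\|^2/2$, $\sigma=1$ and $\gamma=0$. Locating every coordinate of $x_\star$ to accuracy $h$ takes about $h^{-4}$ rounds, spread over about $d$ probes that move all coordinates by $\pm h$.

Each change of probe alters the cost by about $\sqrt d\,h^2$, with an unknown sign. Offsetting all these changes requires an excess cost of $d^{3/2}h^2$, which can be given up a little at a time. Holding this reserve during exploration costs $d^{3/2}h^{-2}$. Once it is released, each round costs $dh^2$. The total $d^{3/2}h^{-2}+Tdh^2$ has a minimum of order $d^{5/4}\sqrt T$.

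## 3 Regret Analysis

For the lower bounds, the noise is $\mathcal N(0,\sigma^2)$, the constant $c>0$ is absolute, and
$$T_0=\max\{d,\ \sigma^2d^3/(a^2\rho^4)\}.$$
We begin without Assumption 2, where the argument is shortest.

### 3.1 Warm-up: Costs That Need Not Be Separable

**Theorem 1.** *Let $T\ge T_0$. For every $\gamma$-descent algorithm for the class defined by Assumption 1, some $f$ in that class gives*
$$\mathbb E R_T\ge c\,\sigma dM\sqrt T.$$
*This holds even if the algorithm is given an admissible pair for $\chi=1$.*

#### 3.1.1 Elements of Proof

There are few monotone sequences, so observations with nearly monotone means carry little information, however the actions are chosen. Put $\Psi(S)=S^{1/3}+\gamma^2S$.

**Lemma 1.** *Let $\theta$ and $Z$ be random variables, with $\theta$ taking finitely many values. Let $Y_t=\mu_t+\varepsilon_t$ for $t\le n$, where the $\varepsilon_t$ are i.i.d. $\mathcal N(0,\sigma^2)$ and independent of $(\theta,Z)$, and $\mu_t$ is a function of $(\theta,Z,Y_1,\dots,Y_{t-1})$. If $(\mu_t)$ is almost surely $\gamma$-descending with values in $[0,H]$, then*
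$$I(\theta;Y_1,\dots,Y_n\mid Z)\le C_0\,\Psi(nH^2/\sigma^2)$$
*for an absolute constant $C_0$.*

Since $d^2M^2\le d^3$ and $\gamma^2d^2M^2\le d$, we have
$$\Psi(\lambda d^2M^2)\le2\lambda^{1/3}d\qquad\text{for }0\le\lambda\le1.\tag{2}$$
Learning a constant fraction of $d$ hidden signs therefore requires $nH^2\gtrsim\sigma^2d^2M^2$.

We hide the signs in a small ball, outside which the cost is known. Nothing is learned before the ball is entered, and afterwards descent keeps $H$ small. See Appendix A.2.

### 3.2 Lower Bounds for Resource Allocation

**Theorem 2.** *Let $T\ge T_0$, and consider any $\gamma$-descent algorithm for the class defined by Assumptions 1 and 2.*

*(a) Some $f$ in the class gives $\mathbb ER_T\ge c\,\sigma d\sqrt{MT}$.*

*(b) Some $f$ in the class and some $t\in[T/d,T]$ give*
$$\mathbb ER_t\ge\frac{c\,\sigma dM\sqrt t}{(1+\log M)^{5/2}}.$$

The doubling trick usually converts a fixed-horizon bound into a bound at all times, at the cost of a constant factor. It is unavailable here, because a restart raises the cost.

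#### 3.2.1 Elements of Proof

A separable perturbation cannot be confined to a small ball. The learner can explore at a high cost level, as Reserve Descent does. We therefore combine two obstructions.

First, we scale the instances so that no algorithm can learn the signs within $n$ rounds. Second, descent implies
$$\Delta(x_t)\le2R_{t'}/t'\qquad\text{for }t'\le t.\tag{3}$$
A learner with small regret thus has a small cost from round $n$ onwards. Applying Lemma 1 on dyadic blocks shows that it cannot learn the signs later either, unless $R_T\gtrsim\sigma dM\sqrt n$. Failing to learn them costs about $\sigma dT/\sqrt n$. The choice $n\approx T/M$ gives (a), and $n\approx T/M^2$ gives (b). See Appendix A.3.

### 3.3 The Matching Upper Bound

**Theorem 3.** *Let $T\ge10$. In both cases below, Reserve Descent plays only in $\mathcal D$, and its run is $\gamma$-descending with probability at least $1-1/T$. The constant $C$ depends only on $Q$.*

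*(a) Under Assumptions 1 and 2, for all $t\le T$,*
$$\mathbb ER_t\le C\sigma dL^{7/2}\min\big\{M\sqrt t,\ \sqrt{MT}\big\}+CL^2\Big(\beta+\frac{\sigma^2}\beta\Big)\frac{d^{10}}{\rho^7}.$$

*(b) Under Assumption 1 alone, if $\chi=1$ and an admissible pair is supplied in place of the start-up,*
$$\mathbb ER_T\le C\sigma dML^{7/2}\sqrt T+C\beta L^2.$$

When the additive terms are negligible, part (a) matches both bounds of Theorem 2 and part (b) matches Theorem 1, up to logarithms. The large additive term in (a) comes from the start-up, which we have not optimized.

#### 3.3.1 Elements of Proof

The main step is the analysis of one exploring iteration. It uses the condition
$$\|W(x+su)-W(x)\|\le\chi\beta|s|\qquad(x\in\mathcal H,\ s\in\mathbb R).\tag{4}$$
For $\chi=1$, this follows from smoothness. Under Assumption 2, the move $su$ changes each $w_i'(x^{(i)})$ with $i\ge1$ by at most $\beta|s|/d$. So (4) holds for every $\chi\ge d^{-1/2}$, and in particular for $\chi=M^{-1/2}$.

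**Lemma 2.** *Suppose Assumption 1 and (4) hold, and an exploring iteration starts from an admissible pair $(x,g)$. Outside an event of conditional probability at most $2(2m+d)e^{-c_QL}$, where $c_Q>0$ depends only on $Q$:*

*(i) the next pair $(x',g')$ is admissible, and $f(x')\le f(x)-g\ell$;*

*(ii) all the points played are feasible, their costs lie in $[f(x'),f(x)]$, and their gaps are $\gamma$-descending.*

Concentration on the sphere puts each probe's cost within $\omega$ of its spherical average. The drift along $u$ lowers this average by at least $g\tau$ from one probe to the next. The drift absorbs the fluctuations when $\gamma\le1/d$, and the tolerance absorbs them otherwise.

By (i), each scale is used for a bounded number of iterations, so the regret is a geometric sum. The releasing iterations then remove the reserve and leave a gap of order $\chi^2g_\star^2/\beta$. See Appendix B.

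## 4 Conclusion

For well-conditioned resource allocation with an interior optimum and a long horizon, exact descent is compatible with $\sqrt T$ regret. Up to logarithms, it costs a factor $d^{1/4}$ at a known horizon, and a factor $d^{1/2}$ when the guarantee must hold throughout $[T/d,T]$. A relative tolerance of $d^{-1/2}$ removes both factors.

Our bounds do not determine the dependence on the condition number or the behavior at short horizons. The upper bound also leaves open boundary optima and arbitrary warm starts, from which no reserve may be available.

# Supplementary Material

**Outline.** Appendix A proves Lemma 1 and Theorems 1 and 2. Appendix B proves Lemma 2 and Theorem 3.

## A Lower Bounds

### A.1 Intermediate Results

**Proof of Lemma 1.** For every probability measure $P$ and every $\eta>0$, the monotone functions $\mathbb R\to[0,1]$ have an $\eta$-cover in $L^2(P)$ of log-cardinality at most $C_1/\eta$, with $C_1$ absolute (van der Vaart and Wellner, 1996, Theorem 2.7.5). Hence there is a set $\mathcal S\subset\mathbb R^n$ with $\log|\mathcal S|\le C_1/\eta$ that approximates every nonincreasing sequence in $[0,H]^n$ within Euclidean distance $\eta H\sqrt n$.

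The sequence $\mu$ differs from its running minimum by at most $\gamma H$ in each coordinate. So some random $v^*\in\mathcal S$ satisfies $\|\mu-v^*\|\le(\eta+\gamma)H\sqrt n$.

This $v^*$ may depend on the noise. To handle the dependence, define for each fixed $v\in\mathcal S$
$$X_v=\frac{\langle\varepsilon,\mu-v\rangle}{\sigma^2}-\frac{\|\mu-v\|^2}{2\sigma^2}.$$
Since $\mu_t$ is determined before $\varepsilon_t$ is drawn, successive conditioning gives $\mathbb Ee^{X_v}=1$. Jensen's inequality then gives $\mathbb E\max_vX_v\le\log|\mathcal S|$.

Let $q$ be the uniform mixture of the densities $\mathcal N(v,\sigma^2I)$, $v\in\mathcal S$. Replacing the conditional density of $Y$ given $Z$ by $q$ can only increase the expected log-likelihood ratio. Therefore
$$\begin{aligned}I(\theta;Y\mid Z)&\le\mathbb E\log\frac{p(Y\mid\theta,Z)}{q(Y)}\le\log|\mathcal S|+\mathbb E\frac{\|Y-v^*\|^2-\|Y-\mu\|^2}{2\sigma^2}\\&=\log|\mathcal S|+\mathbb EX_{v^*}+\mathbb E\frac{\|\mu-v^*\|^2}{\sigma^2}\le\frac{2C_1}\eta+2(\eta^2+\gamma^2)S,\end{aligned}$$
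where $S=nH^2/\sigma^2$. Take $\eta=S^{-1/3}$. ∎

Both hard families use the same hidden signs. Let $p=\lfloor(d+1)/2\rfloor\ge d/2$, and let $\theta$ be uniform on $\{-1,1\}^p$. Define
$$\xi=\sum_{k=1}^p\theta_k(e_{2k-2}-e_{2k-1}).$$
In each family, $f_\theta$ will be $a$-strongly convex and $2a$-smooth, with minimum value $0$ at $\bar x+h\xi$, for some $h\le\rho$. Assumption 1 then holds, because $1/(d+1)-h\ge\rho$.

**Lemma 3.** *Let $x$ be a function of some data $O$. If $f_\theta(x)\le aph^2/8$ with probability at least $3/4$, then $I(\theta;O)\ge p/32$.*

*Proof.* Estimate $\theta_k$ by the sign $\hat\theta_k$ of $x^{(2k-2)}-x^{(2k-1)}$, breaking ties arbitrarily. Each error contributes at least $2h^2$ to $\|x-\bar x-h\xi\|^2$. By strong convexity, there are at most $f_\theta(x)/(ah^2)$ errors.

The error probabilities $q_k$ therefore have average at most $1/8+1/4=3/8$. Independence of the signs, followed by the inequalities of Fano, Pinsker and Jensen, gives
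$$I(\theta;O)\ge\sum_kI(\theta_k;\hat\theta_k)\ge\sum_k2\big(\tfrac12-q_k\big)^2\ge p/32.\qquad∎$$

Descent holds only on an event, whereas Lemma 1 needs it almost surely. We use a *censored experiment*: from the first round whose cost violates a specified condition, the learner receives pure noise. The mean of each observation is still determined by $\theta$ and the past. With the same noise and internal randomness, the original and censored runs coincide whenever the original run has no violation.

### A.2 Proof of Theorem 1

**The instances.** Define $r$ and $h$ by $ar^2=\kappa\sigma dM/\sqrt T$ and $r=h\sqrt{2p}=\|h\xi\|$, where $\kappa\le1$ is a small absolute constant. Since $T\ge T_0$, we have $h\le r\le\sqrt\kappa\rho$.

Let $\psi$ be a smooth radial function with a fixed profile, equal to $1$ on the unit ball and to $0$ outside the ball of radius $2$. Its gradient and Hessian are bounded in norm by an absolute constant $C_2$. For $\bar x+y\in\mathcal H$, put
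$$f_\theta(\bar x+y)=\frac{3a}2\Big[\frac{\|y\|^2+r^2}2-\langle h\xi,y\rangle\,\psi\Big(\frac y{K_0r}\Big)\Big],\qquad K_0=\max\{2,12C_2\}.$$
The last term in the brackets has a Hessian of operator norm at most $4C_2/K_0\le1/3$. So $f_\theta$ is $a$-strongly convex and $2a$-smooth. For $\|y\|\le K_0r$ it equals $\frac{3a}4\|y-h\xi\|^2$, so its minimum is as required.

Let $\mathcal B$ be the ball $\|y\|\le2K_0r$. On $\mathcal B$ we have $f_\theta\le a\|y-h\xi\|^2\le9K_0^2ar^2$. Outside $\mathcal B$, the function does not depend on $\theta$.

For small $\kappa$, the point $\bar x-\rho u/6$ lies outside $\mathcal B$. There $G=2g_0$, $W=0$ and $\Delta\le G^2/(2a)$. So $(\bar x-\rho u/6,g_0)$ is admissible for every $\theta$, and supplying it reveals nothing.

**Small regret requires information.** Suppose $\mathbb ER_T\le ar^2T/320$ for every $\theta$. By Markov's inequality, with probability at least $0.8$ the run is $\gamma$-descending and $R_T\le ar^2T/32$. On this event, (3) gives $f_\theta(x_T)\le ar^2/16=aph^2/8$.

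Censor from the first violation of $\gamma$-descent at or after the first visit to $\mathcal B$. By Lemma 3, the data of the censored run carry information at least $p/32$ about $\theta$.

**Descent limits information.** Generate the noise from two independent sequences, one used before the first visit to $\mathcal B$ and the other from that visit onwards. This does not change the law of the run. Let $Z$ consist of the first sequence and the learner's randomness. Then $Z$ is independent of $\theta$ and determines the run until the visit.

List the censored means from the visit onwards, padded with zeros to length $T$. If there is no visit, use only zeros. This sequence is $\gamma$-descending and bounded by $H=18K_0^2ar^2$. By Lemma 1 and (2), the information is at most
$$C_0\Psi(324K_0^4\kappa^2d^2M^2)\le2C_0(324K_0^4\kappa^2)^{1/3}d.$$
For small $\kappa$ this is less than $p/32$, a contradiction. Hence some $\theta$ gives $\mathbb ER_T>\kappa\sigma dM\sqrt T/320$. ∎

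### A.3 Proof of Theorem 2

Fix an integer $n\in[T/d,T]$, and define $h$ by $ah^2=\sigma/(100\sqrt n)$. Since $T\ge T_0$, we have $h\le\rho$.

Let $\phi$ be the odd function whose derivative equals $1$ on $[0,1]$, decreases linearly to $0$ on $[1,4]$, and vanishes beyond $4$. Then $|\phi|\le5/2$ and $\phi'$ is $\frac13$-Lipschitz. Define $f_\theta=\sum_iw_i$ by
$$w_i\big(\bar x^{(i)}+hy\big)=\frac{3ah^2}2\Big[\frac{y^2+(\xi^{(i)})^2}2-\xi^{(i)}\phi(y)\Big].$$
Each $w_i$ is $a$-strongly convex and $2a$-smooth, with minimum $0$ at $y=\xi^{(i)}$. Flipping one sign $\theta_k$ changes $f_\theta$ by at most $15ah^2$ at every point.

Let $t_j=2^jn$, and let $J$ be the number of indices $j\ge0$ with $t_j<T$.

**Lemma 4.** *Let $\bar R_0,\dots,\bar R_{J-1}$ be positive numbers. Suppose that under every $f_\theta$, with probability at least $3/4$, the run is $\gamma$-descending, $R_{t_j}\le\bar R_j$ for all $j<J$, and $R_T\le\sigma dT/(3200\sqrt n)$. Then*
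$$C_0\sum_{j<J}\Psi\Big(\frac{4\bar R_j^2}{\sigma^2t_j}\Big)\ge\frac d{128}.$$

*Proof.* Block $j$ consists of the rounds $t_j<t\le\min\{t_{j+1},T\}$. Put $H_j=2\bar R_j/t_j$. Censor from the first round after $n$ that violates $\gamma$-descent or whose cost exceeds the bound $H_j$ of its block.

By (3), no censoring occurs on the event in the statement. On that event, (3) also gives
$$f_\theta(x_T)\le\frac{\sigma d}{1600\sqrt n}\le\frac{aph^2}8.$$
Let $U$ denote the learner's randomness. Lemma 3 gives $I(\theta;U,Y_{1:T})\ge p/32$ in the censored experiment.

The first $n$ rounds are not censored. For two sign vectors that differ in one place, the chain rule bounds the Kullback–Leibler divergence between the laws of $(U,Y_{1:n})$ by $n(15ah^2)^2/(2\sigma^2)<1/64$. By independence of the signs and convexity of the divergence,
$$I(\theta;U,Y_{1:n})\le\sum_kI(\theta_k;U,Y_{1:n}\mid\theta_{-k})\le p/64.$$

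The blocks must therefore supply information at least $p/64\ge d/128$. Block $j$ has at most $t_j$ rounds, and its censored means are $\gamma$-descending in $[0,H_j]$. Apply Lemma 1 to it with $Z=(U,Y_{1:t_j})$, and sum over $j$. ∎

In both parts below, $\kappa$ is a sufficiently small absolute constant.

**Part (a).** Take $n=\lceil T/M\rceil\le2T/M$. Suppose $\mathbb ER_T\le\kappa\sigma d\sqrt{MT}$ for all $\theta$. By Markov's inequality, the hypothesis of Lemma 4 holds with $\bar R_j=10\kappa\sigma d\sqrt{MT}$. However, (2) gives
$$\sum_{j<J}\Psi\Big(\frac{4\bar R_j^2}{\sigma^2t_j}\Big)\le\sum_{j\ge0}\Psi\big(400\kappa^22^{-j}d^2M^2\big)\le10(400\kappa^2)^{1/3}d.$$
This contradicts Lemma 4 for small $\kappa$.

**Part (b).** Take $n=\lceil T/M^2\rceil\le2T/M^2$ and $\Lambda=1+2\log_2M\ge J$. Suppose
$$\mathbb ER_t\le\kappa\sigma dM\Lambda^{-5/2}\sqrt t\qquad\text{for all }\theta\text{ and all }t\in[n,T].$$
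Apply Markov's inequality with factor $20\Lambda$ at the times $t_0,\dots,t_{J-1},T$. There are at most $2\Lambda$ such times, so the total failure probability is at most $1/10$. The hypothesis of Lemma 4 then holds with $\bar R_j=20\kappa\sigma dM\Lambda^{-3/2}\sqrt{t_j}$. By (2), the sum in that lemma is at most
$$\Lambda\,\Psi\big(1600\kappa^2\Lambda^{-3}d^2M^2\big)\le2(1600\kappa^2)^{1/3}d,$$
which is again a contradiction. ∎

*Remark.* Taking $n=T$ and applying Lemma 3 to the average of the points played uses no descent property. This recovers Shamir's bound $c\sigma d\sqrt T$ for unrestricted algorithms on our class.

## B Upper Bound

### B.1 Preliminary Results

In this appendix, $c,C>0$ depend only on $Q$. The constant $K$ is chosen last. We use the following consequences of Assumption 1.

**(P1)** $G$ and $W$ are $\beta$-Lipschitz, and $G(x+su)\le G(x)-as$ for $s\ge0$.

**(P2)** $(G^2+\|W\|^2)/(2\beta)\le\Delta\le(G^2+\|W\|^2)/(2a)$.

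**(P3)** $\|W(x-W(x)/\beta)\|\le(1-1/Q)\|W(x)\|$.

**(P4)** If $\Delta(x)\le8g_0^2/a$, then $x\in\mathcal D$. Moreover, $\Delta\le\beta$ on $\mathcal D$.

The first two are the standard inequalities for smooth, strongly convex functions. For (P3), the map $\Phi(v)=v-W(x+v)/\beta$ on $V$ is the gradient of a convex, $(1-1/Q)$-smooth function. Apply its Lipschitz bound to the points $0$ and $\Phi(0)$. Property (P4) follows from $\frac a2\|x-x_\star\|^2\le\Delta(x)\le\frac\beta2\|x-x_\star\|^2$.

Let $z$ be uniform on the unit sphere of $V$, which has dimension $d-1$. Write $\|\cdot\|_{\psi_2}$ and $\|\cdot\|_{\psi_1}$ for the subgaussian and subexponential norms. We use three published facts.

**(F1)** The vector $\frac{d-1}h\mathbb E[f(b+hz)z]$ is the average of $W$ over the ball of radius $h$ around $b$ in $b+V$ (Flaxman et al., 2005).

**(F2)** If $\varphi$ is $\lambda$-Lipschitz, then $\|\varphi(z)-\mathbb E\varphi(z)\|_{\psi_2}\le C\lambda/\sqrt d$ (Vershynin, 2018, Theorem 5.1.4).

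**(F3)** We have $\|XX'\|_{\psi_1}\le\|X\|_{\psi_2}\|X'\|_{\psi_2}$. The mean of $m$ independent variables with $\psi_1$-norms at most $\lambda$ deviates from its expectation by more than $s\le\lambda$ with probability at most $2e^{-cms^2/\lambda^2}$ (Vershynin, 2018, Lemma 2.7.7 and Corollary 2.8.3).

### B.2 The Start-up

**Lemma 5.** *Under Assumptions 1 and 2, suppose the noise in every $\hat G_i$ is at most $\zeta/2$ in absolute value. Then the start-up stays feasible, never increases the cost, and ends at an admissible pair within $2/\alpha$ sweeps.*

*Proof.* At the interior optimum, all the derivatives $w_i'(x_\star^{(i)})$ are equal. Subtracting a common linear function from the $w_i$ changes $f$ by a constant, so we may assume these derivatives vanish.

Put $G_i=w_0'(x^{(0)})-w_i'(x^{(i)})$ and $\Gamma=\max_{i\ge1}G_i$, and view each transfer as a continuous move in $\mathcal H$. A transfer of size $s$ lowers each $G_i$ by at most $2\beta s$. The small transfers of one sweep total at most $\alpha/4$, so they lower each $G_i$ by at most $\zeta/2$. Hence $|\hat G_i-G_i|\le\zeta$ at the end of the sweep.

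Consider the first $\lfloor1/\alpha\rfloor+1\le2/\alpha$ sweeps, or all of them if there are fewer. During these sweeps, each resource receives at most $\alpha\le\rho/2$ through small transfers. Call a resource *funded* once a transfer of size $\alpha$ to it has begun. The following statements hold at all times.

1. *$\Gamma\ge3g_0-4\zeta$.* Initially $\Gamma\ge a\rho=8g_0$. When the stopping test fails, $\Gamma>3g_0-\zeta$. Before the next test, $\Gamma$ loses at most $2\zeta+\zeta/2$.

2. *A funded resource $i$ has $G_i\ge\Gamma-4\zeta\ge3g_0-8\zeta>0$.* When $i$ was last selected, $w_i'(x^{(i)})-w_j'(x^{(j)})=G_j-G_i\le2\zeta$ for all $j\ge1$. Since then, $x^{(j)}$ has not decreased and $x^{(i)}$ has grown by at most $2\alpha$.

3. *$x^{(0)}\ge x_\star^{(0)}$.* Otherwise some $i\ge1$ has $x^{(i)}>x_\star^{(i)}\ge\rho$. This resource is funded and has $G_i<0$, contradicting statement 2.

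4. *An unfunded resource $i$ has $G_i\ge4g_0$.* Indeed, $w_0'(x^{(0)})\ge0$ by statement 3, and $w_i'(x^{(i)})\le-a\rho/2$.

All the $G_i$ are thus positive, so every transfer lowers the cost. Statement 3 gives feasibility. It also rules out $\lfloor1/\alpha\rfloor+1$ transfers of size $\alpha$, so the start-up ends within these sweeps.

At the end, $\Gamma\le3g_0+\zeta<4g_0$. Hence all resources $i\ge1$ are funded, and $|G_i-3g_0|\le8\zeta=\nu g_0/d$. It follows that
$$\|W\|\le\frac{\nu g_0}{\sqrt d}\le\nu\chi g_0,\qquad G=\sqrt{\tfrac d{d+1}}\cdot\frac1d\sum_iG_i\in[2g_0,\,3.5g_0].$$
Finally, (P2) gives $\Delta\le8g_0^2/a$. ∎

By the choice of $N_1$, each noise condition in Lemma 5 fails with probability at most $2e^{-cL}$. Since $\alpha\ge c\rho/d$, the regret of a successful start-up is at most
$$\beta\cdot\frac2\alpha(d+1)N_1\le CL\Big(\beta+\frac{\sigma^2}\beta\Big)\frac{d^{10}}{\rho^7}.\tag{5}$$

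### B.3 Exploring Iterations: Proof of Lemma 2

Recall that $\nu\le1/22$ and $\chi^2M\ge1$. For large $K$, the parameters satisfy
$$2m\tau\le\ell,\qquad\beta h\le\nu^2\chi g,\qquad\beta h^2\le g\ell,\qquad\omega\le g\ell/2,\qquad g\tau=2\omega M/\sqrt d\le2\omega.$$
All the points played belong to the cylinder
$$\mathcal C=\{x+su+v:\ 0\le s\le4\ell,\ v\in V,\ \|v\|\le h\}.$$
For $y\in\mathcal C$, (P1) and (4) give
$$|G(y)-G(x)|\le5\nu^2g,\qquad\|W(y)-W(x)\|\le5\nu^2\chi g.\tag{6}$$
By (1) and (P2), $2g\le G(x)\le4\sqrt Qg$. Thus $g\le G\le5\sqrt Qg$ and $\|W\|\le\chi g$ on $\mathcal C$.

**Concentration.** Put $F(b)=\mathbb Ef(b+hz)$. We claim that, outside an event of the stated probability,
$$|\hat G-G(x)|\le g/2,\qquad\max_k|f(y_k)-F(b_k)|\le\omega,\qquad\|\hat W-W(x)\|\le6\nu^2\chi g.\tag{7}$$

The mean of $\hat G$ is within $\nu^2g$ of $G(x)$, and its noise is $g\sqrt{2/L}$-subgaussian. So the first bound fails with probability at most $2e^{-cL}$.

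The map $z\mapsto f(b_k\pm hz)$ is $\chi gh$-Lipschitz. By (F2), $\|f(y_k)-F(b_k)\|_{\psi_2}\le C\omega/\sqrt L$. So the second bound fails with probability at most $2e^{-cL}$ for each $k$.

For the third bound, (F1) and (6) give $\|\mathbb E\hat W-W(x)\|\le5\nu^2\chi g$. The difference $D_j=\hat f(y_{2j-1})-\hat f(y_{2j})$ is the sum of:

- the term $F(b_{2j-1})-F(b_{2j})$, which lies in $[0,5\sqrt Qg\tau]$;
- two spherical fluctuations, bounded in the previous paragraph;
- two noise averages, each of $\psi_2$-norm at most $C\sigma/\sqrt N$.

Hence $\|D_j\|_{\psi_2}\le C\omega$. Given the past, the vectors $\frac{d-1}{2h}D_jz_j$ are independent. By (F2) and (F3), their coordinates in an orthonormal basis of $V$ have $\psi_1$-norm at most $C\omega\sqrt d/h=C\chi g\sqrt L$. Each coordinate of $\hat W-\mathbb E\hat W$ therefore exceeds $\nu^2\chi g/\sqrt d$ in absolute value with probability at most $2e^{-cm/(dL)}=2e^{-cL}$.

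A union bound over these $1+2m+(d-1)$ events proves the claim. Assume (7) from now on.

**Descent.** Within $\mathcal C$, the function $f$ decreases along $u$ at rate at least $g$. The same holds for $F$ on the axis of $\mathcal C$. In particular, $f(x+\ell u)\le f(x)-g\ell$.

Convexity and smoothness give $f\le F\le f+\beta h^2/2$. Each $b_k$ lies between $x+2\ell u$ and $x+3\ell u$, so
$$f(y_k)\le f(x+2\ell u)+\beta h^2/2+\omega\le f(x+\ell u),$$
$$f(y_k)\ge f(x+3\ell u)-\omega\ge f(x+4\ell u)+g\ell/2.$$
Write $y=x+4\ell u$, so that $x'=y-\hat W/\beta$. By (4) and (7), $\|\hat W-W(y)\|\le10\nu^2g$. Smoothness gives
$$f(x')\le f(y)+\frac{\|\hat W-W(y)\|^2-\|W(y)\|^2}{2\beta}\le f(y)+50\nu^2g\ell\le f(y)+g\ell/2.$$
Consequently, for every $k$,
$$f(x')\le f(y_k)\le f(x+\ell u)\le f(x)-g\ell.$$
Feasibility follows from (P4).

It remains to compare two probes. For $k<k'$,
$$f(y_{k'})-f(y_k)\le2\omega-g\tau.$$
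If $M=\sqrt d$, the right side is zero. Otherwise $M\sqrt d=1/\gamma$, and (P2) gives
$$2\omega=\frac{2\gamma g^2}{\beta L^{5/2}}\le\frac{\gamma g^2}{2\beta}\le\gamma\Delta(y_k).$$
This proves (ii).

**Admissibility.** By (P3), (P1), (4) and (7),
$$\|W(x')\|\le(1-11\nu)\nu\chi g+6\nu^2\chi g+4\nu^2\chi g=(1-\nu)\nu\chi g\le\nu\chi g'.$$
Moreover, $G(x')\ge G(x)-4\nu^2g-\|\hat W\|\ge G(x)-2\nu g$.

If $\hat G\ge3g$, then $g'=g$ and $G(x)\ge2.5g$. Hence $G(x')\ge2g'$, and the bound on $\Delta$ is inherited from $x$.

If $\hat G<3g$, then $G(x')\ge2(1-\nu)g=2g'$. In this case $G(x)\le3.5g$, so (P2) gives
$$\Delta(x')\le\Delta(x)\le\frac{(3.5^2+1)g^2}{2a}\le\frac{8g'^2}a.$$
This proves (i). ∎

### B.4 Releasing Iterations

**Lemma 6.** *Suppose Assumption 1 and (4) hold, the first releasing iteration starts from an admissible pair, and $|\hat G-G(x)|\le g/2$ in every releasing iteration. Then the cost decreases, all the points played are feasible, and each scale is used at most $C$ times. Every point played at scale $g$ satisfies*
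$$\Delta\le C(g^2+\chi^2g_\star^2)/\beta.$$

*Proof.* We show that $2g\le G(x)\le4\sqrt Qg$ at the start of each iteration. This holds initially by (1) and (P2). By (P1),
$$G(x)-4\nu^2g\le G(x')\le G(x)-4\nu^2g/Q.$$
If $\hat G\ge3g$, then $G(x)\ge2.5g$ and both bounds persist. Otherwise $G(x)\le3.5g$, so $2g'\le G(x')\le3.5g\le4g'$.

The slope thus stays positive, which gives descent and, by (P4), feasibility. It drops by at least $4\nu^2g/Q$ per iteration, which bounds the number of iterations at each scale.

At the start of the release, $G\le4\sqrt Qg_\star$ and $\|W\|\le\nu\chi g_\star$. By (P1), the total distance then traveled along $u$ is at most $4\sqrt Qg_\star/a$. By (4), $\|W\|\le C\chi g_\star$ throughout. The bound on $\Delta$ follows from (P2). ∎

### B.5 Regret Bound: Proof of Theorem 3

At most $T$ sweeps or iterations begin within the horizon. For the analysis, complete the last one. The conditions of Lemmas 2, 5 and 6 fail with total probability at most $2T(2m+d)e^{-cL}$, which is at most $1/T$ for large $K$. By (P4), failure adds at most $\beta$ to the expected regret.

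On the complementary event, the cost can increase only between two probes of the same iteration. Lemma 2(ii) then shows that the whole run is $\gamma$-descending. We bound the regret on this event. Put $A=\sigma dML^{7/2}$, so that $g_\star^2=\beta A/(\chi\sqrt T)$.

**Exploring iterations.** By (1) and Lemma 2(i), each scale is used at most $8Q/\nu^2$ times. An iteration at scale $g$ lasts
$$2N_0+2mN\le C(m+\beta^2A^2/g^4)$$
rounds, each with regret at most $8g^2/a$. The scales form a geometric sequence. For any $\bar g>0$, the scales above $\bar g$ therefore contribute at most
$$C\big(mg_0^2/\beta+\beta A^2/\bar g^2\big).$$

Taking $\bar g=g_\star$ covers all the exploring iterations, and the second term becomes $\chi A\sqrt T$. Alternatively, take $\bar g^2=\beta A/\sqrt t$. The second term becomes $A\sqrt t$, and the smaller scales contribute at most $Ct\bar g^2/\beta=CA\sqrt t$ during the first $t$ rounds. Since $mg_0^2/\beta\le\beta L^2$, the exploring regret up to time $t$ is at most
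$$CA\min\{\sqrt t,\chi\sqrt T\}+C\beta L^2.\tag{8}$$

**Releasing iterations.** Each lasts $2N_0\le C(1+\beta^2\sigma^2L/g^4)$ rounds. By Lemma 6 and the same summation, their regret up to time $t$ is at most
$$C\Big(\frac{g_0^2}\beta+\sigma\sqrt{Lt}+\frac{t\chi^2g_\star^2}\beta\Big)\le C\big(\beta+\chi A\sqrt t\big).$$
Here we used $\sigma\sqrt L\le\chi A$ and $t\le T$. Up to a constant, this is also bounded by (8).

Part (b) is (8) with $\chi=1$. For part (a), take $\chi=M^{-1/2}$ and add the start-up cost (5). ∎
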